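\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\theenumi}{\roman{enumi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\renewcommand{\S}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title[A Midpoint Argument and Alternating Projections]
{A Midpoint Argument for the Convergence Rate of Alternating
Projections for the PSD Cone and a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of a theorem of Sekiguchi, Ochiai and Waki:
if a line meets the positive semidefinite cone in exactly one point, then
alternating projections approach that point at the rate $O(k^{-1/2})$.
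A single eigenvector, taken at the midpoint of an iterate and the
intersection point, replaces their analysis of the characteristic
polynomial. The resulting bound has an explicit constant and holds from
the first iteration. As a supplement, we determine the initial points
for which the rate is attained.
\end{abstract}

\maketitle

\section{Introduction}

Let $\S^n$ denote the space of real symmetric matrices of order $n$, and
$\S^n_+$ its cone of positive semidefinite matrices. Given an affine
subspace $E\subset\S^n$ and $U_0\in E$, the alternating projection method
looks for a point of $E\cap\S^n_+$ by iterating
\[
 U_{k+1}=P_E\circ P_{\S^n_+}(U_k),
\]
where $P_H$ is the nearest point map of $H$. The convergence is linear
when $E$ contains a positive definite matrix \cite{BB}. For a general
nonempty intersection, Sturm's error bound \cite{S} yields a rate that
deteriorates as the singularity degree grows \cite{DLW}. For singularity
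degree $2$, which a line can have, that rate is $O(k^{-1/6})$.

This paper gives a short proof of the following sharper result for lines,
due to Sekiguchi, Ochiai and Waki.

\begin{thm}[{\cite[Theorem 1.1]{SOW}}]\label{thm:main}
Suppose that $A\in\S^n_+$, $B\in\S^n$, and that the line
$E=\{A+tB:t\in\R\}$ satisfies $E\cap\S^n_+=\{A\}$. Then
$\|U_k-A\|=O(k^{-1/2})$ for every $U_0\in E$.
\end{thm}

The proof in \cite{SOW}, which is the only earlier one known to us,
expands the characteristic polynomial of $A+tB$ in compound matrices and
identifies certain coefficients with sums of squares of minors. A Newton
diagram then shows that each nonzero analytic eigenvalue branch vanishes
to order at most $2$. The rate follows from an eigenvalue formula for the
iteration \cite{OSW} and the asymptotics of a scalar recursion
\cite{OSWexact}.

Our key tool is a quadratic lower bound for the distance from $U=A+tB$ to
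the cone (Proposition \ref{prop:bound}). The midpoint of $A$ and $U$ lies
outside the cone, so it has an eigenvector with a negative eigenvalue.
Applying $A$ and $U$ to this vector gives the bound in one chain of
inequalities. We use only the spectral theorem and the basic inequality
for projections onto convex sets. No perturbation theory, normal form,
limiting argument or case distinction by rank is needed.

The step from such an error bound to a convergence rate is standard
\cite{BLY,DLW}, and we include its proof. The exponent $2$ is also
familiar from a single step of Sturm's argument \cite{S}, and from the
canonical form of semidefinite pencils, whose Jordan blocks have size at
most $2$; see \cite{LLB}. Neither result is used here. Our contribution is
the direct proof of the error bound.

Section \ref{section:prelim} fixes the notation and records two elementary
inequalities. The error bound is proved in Section \ref{section:bound},
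and the proof of Theorem \ref{thm:main} ends in Section
\ref{section:proof}. Sections \ref{section:exact} and \ref{section:sd} are
supplements, which recover the statements of \cite{SOW} on linear
convergence and tightness.

\section{Preliminaries}\label{section:prelim}

\subsection{Basic notation}
We equip $\S^n$ with the inner product $\langle U,V\rangle=\tr(UV)$ and the
Frobenius norm $\|\cdot\|$, and write $|v|$ for the Euclidean norm of
$v\in\R^n$. Put $d(U)=\|U-P_{\S^n_+}(U)\|$. The projection $P_{\S^n_+}$
replaces the negative eigenvalues by $0$ in a spectral decomposition, so
$d(U)^2$ is the sum of the squares of the negative eigenvalues of $U$.

\subsection{Two inequalities}
Let $\|U\|\le L$. Each eigenvalue $\lambda$ of $U$ satisfies
$\lambda^2\le L|\lambda|\le L(\lambda+2d(U))$. Expanding a unit vector $v$
in an orthonormal eigenbasis of $U$, we get
\begin{equation}\label{eq:square}
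 |Uv|^2\le L\bigl(v^TUv+2d(U)\bigr).
\end{equation}
If $H\subset\S^n$ is closed and convex and $X\in H$, then
$\langle U-P_H(U),X-P_H(U)\rangle\le0$, or equivalently
\begin{equation}\label{eq:proj}
 \|P_H(U)-X\|^2\le\|U-X\|^2-\|U-P_H(U)\|^2.
\end{equation}

\section{Distance to the cone along a line}\label{section:bound}

From now on, $A$, $B$ and $E$ are as in Theorem \ref{thm:main}. In
particular $B\ne O$, since $E$ is a line. Let $L=\|A\|+\|B\|$, and let
$\sigma$ be the smallest positive eigenvalue of $A^2+B^2$.

\begin{prop}\label{prop:bound}
For $|t|\le1$, we have $d(A+tB)\ge\dfrac{\sigma}{6L}\,t^2$.
\end{prop}

\begin{proof}
Let $t\ne0$ and $U=A+tB$. The midpoint $(A+U)/2$ belongs to
$E\setminus\{A\}$, so $A+U$ has a unit eigenvector $v$ with a negative
eigenvalue. This vector is orthogonal to $\ker(A+U)$, which contains
$\ker A\cap\ker B=\ker(A^2+B^2)$. Hence
\begin{equation}\label{eq:sigma}
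 \sigma\le v^T(A^2+B^2)v=|Av|^2+|Bv|^2.
\end{equation}
Multiply by $t^2\le 1$, and apply \eqref{eq:square} to $A$ and to $U$.
Since $d(A)=0$ and $v^T(A+U)v<0$, we obtain
\begin{align*}
 \sigma t^2&\le|Av|^2+|Uv-Av|^2\le3\bigl(|Av|^2+|Uv|^2\bigr)\\
 &\le3L\bigl(v^T(A+U)v+2d(U)\bigr)\le6L\,d(U).\qedhere
\end{align*}
\end{proof}

\section{Convergence analysis}

\subsection{Proof of Theorem \ref{thm:main}}\label{section:proof}
The sequence is constant if $U_0=A$. Otherwise we rescale $B$ so that
$B=U_0-A$, and write $U_k=A+t_kB$ with $t_0=1$. Applying \eqref{eq:proj}
with $X=A$ to both projections gives
\begin{equation}\label{eq:descent}
 t_{k+1}^2\|B\|^2\le\|P_{\S^n_+}(U_k)-A\|^2\le t_k^2\|B\|^2-d(U_k)^2.
\end{equation}
Thus $|t_k|\le1$ for all $k$. With $c=\bigl(\sigma/(6L\|B\|)\bigr)^2$,
Proposition \ref{prop:bound} turns \eqref{eq:descent} into
\[
 t_{k+1}^2\le t_k^2(1-ct_k^2)\le\frac{t_k^2}{1+ct_k^2}.
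\]
Since $s\mapsto s/(1+cs)$ is increasing for $s\ge0$, induction yields
$t_k^2\le1/(1+ck)$. Therefore
\[
 \|U_k-A\|\le\frac{\|U_0-A\|}{\sqrt{1+ck}}\qquad(k=0,1,2,\ldots),
\]
which proves the theorem. \qed

\subsection{Dependence on the initial point}\label{section:exact}
Whether the rate in Theorem \ref{thm:main} is attained depends only on the
sign of the quadratic form of $U_0-A$ on $\ker A$.

\begin{prop}\label{prop:exact}
Let $U_0\in E\setminus\{A\}$ and take $B=U_0-A$.
\begin{enumerate}
\item If $w^TBw<0$ for some $w\in\ker A$, then $U_k$ converges to $A$
linearly.
\item If $w^TBw\ge0$ for all $w\in\ker A$, then
$\|U_k-A\|=\Theta(k^{-1/2})$.
\end{enumerate}
\end{prop}

\begin{proof}
Consider one step, from $U=A+tB$ with $t>0$ to $A+t'B$. Put
$V=P_{\S^n_+}(U)$ and $N=V-U$. Then $N\in\S^n_+$, $\langle V,N\rangle=0$,
$\|N\|=d(U)>0$, and $t'\|B\|^2=\langle B,V-A\rangle$. Using $tB=V-A-N$, we
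find
\begin{equation}\label{eq:step}
 tt'\|B\|^2=\|V-A\|^2+\langle A,N\rangle,\qquad
 t(t-t')\|B\|^2=-\langle tB,N\rangle.
\end{equation}
The first identity shows that $t'\ge0$. Hence $t_k\ge0$ for all $k$.

(i) Let $|w|=1$ and $\beta=-w^TBw>0$. Then
$d(U_k)\ge-w^TU_kw=\beta t_k$, and \eqref{eq:descent} gives
$t_{k+1}^2\le(1-\beta^2/\|B\|^2)\,t_k^2$.

(ii) If $t'=0$, then \eqref{eq:step} gives $V=A$, so that $AN=O$ and
$tB=-N$. A nonzero vector $w$ in the range of $N$ would then satisfy
$Aw=0$ and $w^TBw<0$, contrary to the assumption. Thus $t_k>0$ for all $k$.

Choose $a>0$ such that $y^TAy\ge a|y|^2$ for all $y\perp\ker A$. Write a
unit vector as $v=w+y$ with $w\in\ker A$ and $y\perp\ker A$. Then
$v^TBv=w^TBw+y^TB(v+w)\ge-2\|B\||y|$. For $s\ge0$, it follows that
\[
 v^T(A+sB)v\ge a|y|^2-2s\|B\||y|\ge-s^2\|B\|^2/a.
\]
Consequently $d(A+sB)\le Cs^2$, where $C=\sqrt n\,\|B\|^2/a$.

Let $W=U+tB=A+2tB$. As $\langle U,N\rangle\le0$ and
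$\langle P_{\S^n_+}(W),N\rangle\ge0$, we have
\[
 -\langle tB,N\rangle\le\langle P_{\S^n_+}(W)-W,N\rangle
 \le d(W)\,d(U)\le4C^2t^4.
\]
By \eqref{eq:step}, $t_{k+1}\ge t_k(1-Kt_k^2)$ with $K=4C^2/\|B\|^2$. For
all large $k$, Theorem \ref{thm:main} gives $Kt_k^2\le1/4$, and so
\[
 t_{k+1}^{-2}\le t_k^{-2}(1-Kt_k^2)^{-2}\le t_k^{-2}+4K.
\]
Thus $t_k^{-2}=O(k)$, which is the lower bound matching Theorem
\ref{thm:main}.
\end{proof}

\subsection{The rank condition and the singularity degree}\label{section:sd}
Choose an orthonormal basis in which
\[
 A=\begin{pmatrix}A_{11}&O\\O&O\end{pmatrix},\qquad
 B=\begin{pmatrix}B_{11}&B_{21}^T\\B_{21}&B_{22}\end{pmatrix},
\]
with $A_{11}$ positive definite (or absent, if $A=O$). The singularity
degree is the least number of facial reduction steps needed to reach the
smallest face of $\S^n_+$ containing $E\cap\S^n_+$; see \cite{DLW,S}. We
use only that it is at most $1$ if this face equals $\S^n_+\cap\{Z\}^\perp$
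for some $Z\in\S^n_+$ orthogonal to $A$ and $B$.

\begin{cor}[{\cite[Theorem 5.3 and Proposition 5.7]{SOW}}]
\leavevmode
\begin{enumerate}
\item If $\rank\begin{pmatrix}B_{21}&B_{22}\end{pmatrix}=\rank B_{22}$,
then the convergence is linear for every $U_0\in E$.
\item If the singularity degree exceeds $1$, then
$\|U_k-A\|=\Theta(k^{-1/2})$ for some $U_0\in E$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The rank condition is unchanged when $B$ is multiplied by a nonzero
scalar, so we may take $B=U_0-A\neq O$. The unit vectors $v$ in the proof
of Proposition \ref{prop:bound} satisfy $0\le2v^TAv<-t\,v^TBv$. Let $w$ be
a cluster point of these vectors as $t\downarrow0$. Then $Aw=0$ and
$w^TBw\le0$, while $Bw\ne0$ by \eqref{eq:sigma}. Write $w=(0,z)$, so that
$Bw=\begin{pmatrix}B_{21}&B_{22}\end{pmatrix}^Tz$. By the rank condition,
$\begin{pmatrix}B_{21}&B_{22}\end{pmatrix}^T$ and $B_{22}$ have the same
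kernel. Hence $B_{22}z\ne0$, although $z^TB_{22}z\le0$. So $B_{22}$ is not
positive semidefinite, and Proposition \ref{prop:exact}(i) applies.

(ii) Suppose that $B_{22}$ has eigenvalues of both signs. Then
$\langle B_{22},\cdot\rangle$ takes both signs on the convex set of
positive definite matrices, and so vanishes at one of them, say $Z_{22}$.
The matrix $Z=\diag(O,Z_{22})$ shows that the singularity degree is at most
$1$, a contradiction. Thus $B_{22}$ or $-B_{22}$ is positive semidefinite,
and Proposition \ref{prop:exact}(ii) applies to $U_0=A+B$ or $U_0=A-B$.
\end{proof}

\begin{example}
The line given by
\[
 A=\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
 B=\begin{pmatrix}0&0&-1\\0&2&0\\-1&0&0\end{pmatrix}
\]
meets $\S^3_+$ only at $A$ and has singularity degree $2$
\cite[Example 3.2]{OSW}. The smallest eigenvalue of $A+tB$ for $t>0$ is
$(1-\sqrt{1+4t^2})/2=-t^2+O(t^4)$, so the exponent in Proposition
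\ref{prop:bound} cannot be lowered. Since $B_{22}=\diag(2,0)$, Proposition
\ref{prop:exact} shows that the sequence starting at $A+sB$ has the rate
$\Theta(k^{-1/2})$ for every $s>0$, and converges linearly for every $s<0$.
This agrees with the computation in \cite{OSW}.
\end{example}

\end{document}
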